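# Degree or Precision: A Tight Lower Bound for Encrypted Value Iteration Under Any Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much a change of variables can save in value iteration over fully homomorphic encryption. Encrypted relative-entropy-regularized reinforcement learning (RERL) stores the exponential of the value, which makes the Bellman backup linear but needs many bits of precision. Storing the value itself needs few bits but a polynomial of high degree. We prove that there is no compromise between the two. For $m$ actions, horizon $H$, values in $[0,R]$, regularization $\lambda\ge0$, and accuracy $\eta$, let $K=RH/(2\eta+H\lambda\log m)$. Under every continuous, strictly monotone encoding, backups of degree $d$ that tolerate errors of size $\beta$ satisfy
$$\log_m(1/\beta)+\mathcal O(d+\log m)\ \ge\ \big(1-7\sqrt{\eta/R}\,\big)K .$$
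A shifted form of RERL attains the leading constant. If a single fair random transition must also be handled, then $d=\Omega(K)$ even in exact arithmetic.

## I. Introduction

Homomorphic encryption (HE) lets a client outsource planning on a private model. In the CKKS cryptosystem [1], the server evaluates polynomials on approximate fixed-point numbers. Two resources therefore govern an encrypted Bellman backup: its degree, which sets the multiplicative depth, and its precision, which sets the scaling factor $\Delta$.

The minimum in the Bellman equation is expensive in degree. Suh, Jang, Teranishi, and Tanaka [2] avoid it with the exponential transformation of linearly solvable Markov decision processes (MDPs) [3]. Their *Encrypted RERL* iterates a linear map on the desirability $z=\exp(-V/\lambda)$, and they bound the additive error in $z$. The construction relies on deterministic transitions, an assumption also emphasized in [4].

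A policy, however, depends on ratios of desirabilities. An additive error $\beta$ leaves these undetermined once $V$ exceeds $\lambda\log(1/\beta)$, so the number of bits grows linearly with the range of the values. The same cost is familiar from Yuval's reduction of shortest paths to ordinary matrix multiplication [5]. This raises a question specific to the approach of [2]: can a better transformation, helped by a few more multiplications, keep both resources moderate?

The closest lower bounds fix the representation of the data. Bernstein's theorem on $|x|$ [6] shows that approximating the minimum of two numbers in $[0,R]$ within $\eta$ requires degree $\Omega(R/\eta)$. The complexity of homomorphic comparison is studied in [7], [8]. Samakhoana and Grimmer [9] show that log-sum-exp is nearly optimal among smooth convex approximations of the maximum. Liu [10] determines precision requirements for programs of fixed size with a polynomial target. These results do not optimize over the encoding of the values, and the method of [2] escapes Bernstein's bound precisely by changing it.

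This paper has three contributions:

- We prove a lower bound on degree plus precision for every change of variables (Theorem 1). At $\lambda=0$ it has order $RH/\eta$, so it also shows that the accumulation of error over the horizon is unavoidable.
- We prove that one random transition makes precision useless as a substitute for degree (Theorem 2).
- We match these bounds by constructions (Theorem 3). In particular, the exponential transformation uses the optimal number of bits, to leading order, among all schemes of degree $o(K)$.

The results concern time-invariant iterations that store one real number per state, as in [2]. For affine backups, Proposition 1 also covers vector-valued and discontinuous encodings.

*Notation:* Logarithms without a base are natural, and $\|\cdot\|$ is the infinity norm. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_u$ for a unit vector, and $\max z$ for the largest entry of $z$. Degree means total degree. Constants in $\mathcal O_m(\cdot)$ depend only on $m$.

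## II. Preliminaries

### A. Regularized Planning

Fix $m\ge2$ actions and $\lambda\ge0$. For $a\in\mathbb R^m$, define
$$M_\lambda(a)=\min_\pi\sum_u\pi_u\big(a_u+\lambda\log(m\pi_u)\big),$$
where $\pi$ ranges over probability vectors. Thus $M_0=\min$. For $\lambda>0$, we have $M_\lambda(a)=-\lambda\log\big(\frac1m\sum_u\exp(-a_u/\lambda)\big)$, which is the RERL backup with a uniform default policy. The map $M_\lambda$ is 1-Lipschitz, and $M_\lambda(a)\le\max a$. Since the relative entropy term lies in $[0,\log m]$,
$$0\le M_\mu-M_\lambda\le(\mu-\lambda)\log m\qquad(\mu\ge\lambda\ge0).\tag{1}$$

An *instance* is a finite acyclic MDP with deterministic transitions $F(x,u)$ and stage costs $C(x,u)>0$. The value of a terminal state is a prescribed terminal cost. In the setting of [2], this is the cost of a forced move to the absorbing state. Every other state satisfies
$$V(x)=M_\lambda\Big(\big(C(x,u)+V(F(x,u))\big)_{u=1}^m\Big).$$
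The *height* of a state is the length of its longest path to a terminal state. An instance is *admissible* if all heights are at most $H$ and all values lie in $[0,R]$.

For a target accuracy $\eta>0$, we set
$$K:=\frac{RH}{2\eta+H\lambda\log m},\qquad \delta:=\sqrt{\eta/R},$$
and we assume $\delta\le1/24$ throughout.

### B. Polynomial Value Iteration Schemes

A *scheme* with degree $d\ge1$ and error level $\beta\in[0,1)$ is specified as follows.

**(B-1)** The encoder $\varphi:[0,R]\to[0,1]$ is continuous and strictly decreasing. (An increasing encoder can be reflected.) The decoder $\psi$ clips its argument to the range of $\varphi$ and applies $\varphi^{-1}$.

**(B-2)** For every cost vector $c\in(0,\infty)^m$, the backup $P_c$ is a real polynomial in $m$ variables of degree at most $d$. Its coefficients may be arbitrarily large and may depend on $c$ in any way.

**(B-3)** With errors $|\epsilon_x|\le\beta$, a terminal state holds the plaintext $z(x)=\varphi(V(x))+\epsilon_x$, and every other state holds
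$$z(x)=P_{C(x,\cdot)}\big(z(F(x,1)),\dots,z(F(x,m))\big)+\epsilon_x.\tag{2}$$

The scheme is *accurate* if $|\psi(z(x))-V(x)|\le\eta$ for all admissible instances, states, and errors. Its design may depend on $m,\lambda,R,H$, and $\eta$. We will often use the fact that, for $0\le v<R$,
$$\psi(z)\le v\iff z\ge\varphi(v).\tag{3}$$

Value iteration computes (2) in $H$ sweeps. Errors that change between sweeps are covered by unrolling the instance into a tree. Encrypted RERL is the case $\varphi(v)=\exp(-v/\lambda)$ and $d=1$. Its error level is $\mathcal O(SN/\Delta)$ for $S$ states and ring dimension $N$ [2, Lemma 4].

### C. Polynomial Inequalities

We use the classical inequalities of Bernstein, A. Markov, V. Markov, and Chebyshev; see [11]. Define
$$\rho(y):=\max\Big\{\frac{\sqrt{y(1-y)}}{d},\ \frac1{2d^2}\Big\}.$$

**Lemma 1.** *Let $q$ be a real polynomial of degree at most $d$.*

*(a) If $|q|\le B$ on $[0,1]$, then $|q'(y)|\le B/\rho(y)\le2d^2B$ on $[0,1]$.*

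*(b) If $|q|\le B$ on $[-w,w]$, then $|q'(r)|\le2dB/w$ for $|r|\le w/2$, and the coefficient of $r^k$ has magnitude at most $B(d/w)^k$.*

*(c) If $\deg q\le k$, $k\ge1$, and $|q|\le B$ on $[0,1]$, then the coefficient of $r^k$ has magnitude at most $2^{2k-1}B$.*

The function $\rho^2$ is $d^{-2}$-Lipschitz, and $d^{-2}\le2\rho(y)$. Hence $|r-y|\le\rho(y)/4$ implies $\rho(r)\ge\rho(y)/2$. Under the hypothesis of (a), it follows that
$$|q'(r)|\le2B/\rho(y)\qquad\text{for }r,y\in[0,1],\ |r-y|\le\rho(y)/4.\tag{4}$$

## III. Main Results: Limits of Encrypted Value Iteration

We first eliminate the encoder by reducing accuracy to a property of a single polynomial. We then analyze that property, derive the lower bounds, and give matching schemes.

### A. From Accurate Schemes to Staircases

A *staircase of length $n$* for a polynomial $P$ is a sequence $1\ge y_0>\dots>y_n>0$ such that, for all $z\in[0,1]^m$,

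**(S-1)** $P(z)\le\max z$;

**(S-2)** $P(z)\ge y_{i+1}$ whenever $\max z\ge y_i$ and $i<n$.

In words, $P$ never exceeds its largest input and loses at most one step. The steps may have very different sizes.

Fix an accurate scheme, an integer $1\le h\le H$, and a number $\sigma$ with $2\eta+h\lambda\log m<\sigma\le R/5$. Put
$$c':=(\sigma-\eta)/h,\qquad c:=c'-\lambda\log m>\eta/h,\qquad P:=P_{c\mathbf 1}.$$
Apply to all plaintexts the increasing affine map that gives
$$\varphi(0)=1,\qquad\varphi(R-2\sigma)=0.\tag{5}$$
This preserves degrees. It does not shrink distances, so errors of size $\beta$ are still tolerated.

**Lemma 2.** *Under the normalization (5), the following hold.*

*(a) $\varphi(R-3\sigma)>\beta$, and $P(z)+\beta<\max z$ on $[0,1]^m$.*

*(b) If $v\ge\sigma$, $J\ge1$ is an integer, and $v+J\sigma\le R-3\sigma$, then $P$ has a staircase of length $Jh$ with $y_0=\varphi(v)$ and $y_{Jh}\ge\varphi(v+J\sigma)$.*

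*Proof.* We use trees of height at most $h$, with all stage costs equal to $c$ and terminal costs at most $R':=R-\sigma$. By (1), the value of a parent exceeds the least value of its children by an amount in $[c,c']$. All values are thus at most $R'+hc'<R$, so these trees are admissible.

(a) A terminal state with cost $R-2\sigma$ and error $\beta$ holds the plaintext $\beta$. Accuracy gives $\psi(\beta)\ge R-2\sigma-\eta>R-3\sigma$, and (3) gives the first claim.

For the second claim, fix $\epsilon\in[0,\beta]$. Use the error $\epsilon$ at nonterminal states and no error at terminal states. Suppose that $P(a)+\epsilon\ge\max a$ for some $a\in[0,1]^m$. Write $\max a=\varphi(v)$, where $v\le R-2\sigma$, and let $\Gamma=[\varphi(R'),\varphi(v)]$.

We show by induction on $t\le h$ that every point of $\Gamma$ is the root plaintext of a tree with height at most $t$ and root value at least $v+tc$. Terminal states settle $t=0$.

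For $t\ge1$, joining $m$ trees from stage $t-1$ realizes every point of the interval $P(\Gamma^m)+\epsilon$. This interval contains $P(a)+\epsilon\ge\varphi(v)$. It also contains $z^*=P(\varphi(R')\mathbf 1)+\epsilon$. Accuracy on a tree of height one gives
$$\psi(z^*)\ge R'+c-\eta>v+hc,$$
so $z^*<\varphi(v+tc)$. Any remaining point of $\Gamma$ therefore encodes a terminal cost of at least $v+tc$, and a terminal state realizes it. This completes the induction.

At $t=h$, a root of value at least $v+hc>v+\eta$ holds $\varphi(v)$, which contradicts accuracy. Hence $P(z)+\epsilon<\max z$ on $[0,1]^m$.

(b) For $y\in[0,1]$, the set $D(y)=\{z\in[0,1]^m:\max z\ge y\}$ is compact and connected. Define
$$y_0=\varphi(v),\qquad y_t=\min_{z\in D(y_{t-1})}P(z).$$
This sequence satisfies (S-2) by construction. Part (a) gives (S-1) and strict decrease.

We show by induction on $t\le h$ that $y_t\ge\varphi(v+\sigma)>0$, and that every point of $[y_t,1]$ is the error-free root plaintext of a tree with height at most $t$ and root value at most $v+tc'$. Terminal states realize $[\varphi(v),1]$, which settles $t=0$.

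For $t\ge1$ and $z\in D(y_{t-1})$, realize a largest entry of $z$ by the induction hypothesis and the other entries by terminal states. Joining these trees realizes $P(z)$ with root value at most $v+tc'$. We thus obtain the whole interval $P(D(y_{t-1}))$, which contains $y_t$ and $P(\mathbf 1)$.

Since $\psi(P(\mathbf 1))\le c+\eta\le\sigma\le v$, we have $P(\mathbf 1)\ge\varphi(v)$. Together with the terminal states, this covers $[y_t,1]$. Accuracy now gives $\psi(y_t)\le v+tc'+\eta\le v+\sigma$, completing the induction.

Finally, $y_h=\varphi(v')$ for some $v'\in(v,v+\sigma]$. Restarting from $v'$, for $J$ blocks in all, proves (b). ∎

### B. The Length of a Staircase

In this subsection, $P$ is any polynomial of degree at most $d$ with a staircase $y_0,\dots,y_n$. Put
$$g_i:=y_i-y_{i+1},\qquad\tau:=\frac1{100d^2}.$$
The next lemma gives three estimates on the steps. Each is obtained by applying Lemma 1 to a difference quotient of $P$, which (S-1) and (S-2) force to be bounded by an absolute constant.

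**Lemma 3.** *For $i<n$, the following hold.*

*(a) $g_i\ge\min\{y_i,1-y_i\}/(528d)$.*

*(b) If $i+3\le n$, $y_{i+2}\ge\tau$, and $y_i-y_{i+3}\le\rho(y_{i+2})/250$, then $g_{i+1}\le g_i/2$.*

*(c) If $y_i\le\tau$, then $y_{i+1}\le y_i/m+8d^2y_i^2\le\frac35y_i$.*

*Proof.* Write $p(s,t)=P(s,t,\dots,t)$.

(a) Let $y=y_i$, $g=g_i$, and $w=\min\{y,1-y\}$. We may assume $g\le w/(4d)$. On $[-w,w]^2$, the polynomial $E(s,t)=y-p(y-s,y-t)$ satisfies
$$E(s,t)\ge\min\{s,t\},\qquad E(s,t)\le g\ \text{ if }\min\{s,t\}\le0.\tag{6}$$
For $a\in[0,1]$, consider the polynomial
$$q(r)=\frac{E(ra,r(a-1))-E(0,0)}{r},$$
and let $B=\max_{[-w,w]}|q|$. By (6), the numerator has magnitude at most $|r|+g$, so $|q(r)|\le2$ for $g\le|r|\le w$. Lemma 1(b) controls the remaining points and gives $B\le2+2dBg/w\le2+B/2$. Thus $B\le4$.

Let $E_k$ be the homogeneous part of $E$ of degree $k\ge1$. The coefficient of $r^{k-1}$ in $q$ is $E_k(a,a-1)$, so
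$$|E_k(a,a-1)|\le4(d/w)^{k-1}\qquad(0\le a\le1).$$
Taking $a=1$ and $a=0$ bounds $|E_k(1,0)|$ and $|E_k(0,1)|$. The coefficient of $a^k$ in $E_k(a,a-1)$ is $E_k(1,1)$, so Lemma 1(c) gives $|E_k(1,1)|\le8(4d/w)^{k-1}$.

Now take $r=w/(132d)$. The constant and linear parts of $E$ cancel in the mixed difference below, and therefore
$$r-2g\le E(r,r)-E(r,0)-E(0,r)+E(0,0)\le16r\sum_{k\ge2}33^{1-k}=\frac r2.$$
Hence $g\ge r/4=w/(528d)$.

(b) Let $y=y_{i+2}$, $g=g_{i+2}$, and $\rho=\rho(y)$, so that $g\le\rho/250$. The polynomial $f(r)=p(r,y)$ satisfies $y-g\le f(r)\le\max\{r,y\}$ on $[0,1]$. Consequently, $q(r)=(f(r)-f(y))/(r-y)$ satisfies
$$|q(r)|\le\frac g{y-r}\quad(r<y),\qquad|q(r)|\le1+\frac g{r-y}\quad(r>y).$$
Let $B=\max_{[0,1]}|q|$. For $|r-y|\ge g$, we have $|q(r)|\le2$. For $|r-y|\le g$, comparison with $q(y-g)$ through (4) gives $|q(r)|\le1+4B/250$. Hence $B\le2$.

Since $y\ge\tau$, the point $r_0=y-\rho/50$ is nonnegative, and $|q(r_0)|\le1/5$. Using (4) again,
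$$q(y_i)\le\frac15+\frac4\rho\Big(\frac\rho{50}+\frac\rho{250}\Big)<\frac13.$$
On the other hand, $f(y_i)\ge y_{i+1}$ and $f(y)\le y$ give $q(y_i)\ge g_{i+1}/(g_i+g_{i+1})$. These two inequalities prove (b).

(c) Let $y=y_i$. For $a\in\{\mathbf e_1,\dots,\mathbf e_m,\mathbf 1\}$, put $f(r)=P(ra)$ and $q(r)=(f(r)-f(y))/(r-y)$. We have $0<f(r)\le r$ on $[y,1]$, so $|q|\le2$ on $[2y,1]$.

With $B=\max_{[0,1]}|q|$, Lemma 1(a) gives $B\le2+4d^2yB\le2+B/25$. Thus $B\le25/12$, and
$$|f(y)-f(0)-yf'(0)|=y^2|q'(0)|\le5d^2y^2.$$
The derivatives $f'(0)$ in the directions $\mathbf e_u$ sum to the derivative in the direction $\mathbf 1$. Therefore
$$my_{i+1}\le\sum_uP(y\mathbf e_u)\le P(y\mathbf 1)+(m-1)P(0)+5(m+1)d^2y^2.$$
By (S-1), $P(y\mathbf 1)\le y$ and $P(0)\le0$. Dividing by $m$ gives the first inequality of (c). The second follows from $8d^2y\le0.08$. ∎

Part (b) says that consecutive steps inside a short interval must halve, and part (a) limits how often this can happen. Below $\tau$, part (c) says that $P$ does essentially no better than the arithmetic mean used by RERL.

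**Lemma 4.** *Let $C_0=2\cdot10^4$. At most $C_0d$ points of a staircase exceed $\tau$, and*
$$n\le C_0d+\log_m(1/y_n)+2\log m+2.$$

*Proof.* Call a closed interval $W\subset[\tau,1]$ a *window* if its length is at most $\min_W\rho/250$. Suppose that a window contains $\ell\ge4$ points $y_a,\dots,y_{a+\ell-1}$, and put $k=a+\ell-3$. Lemma 3(b) gives $g_k\le2^{3-\ell}g_a$. Lemma 3(a) then gives
$$2^{\ell-3}\le\frac{528\,d\,g_a}{\min\{y_k,1-y_k\}}.\tag{7}$$

The interval $[1-\tau,1]$ is a union of five windows. In each of them, $g_a\le1-y_k\le y_k$, so (7) gives $\ell\le3+\log_2(528d)\le13d$.

The interval $[\tau,1-\tau]$ is covered by its subsets
$$Y_j=\{y:4^{-j-1}\le\min\{y,1-y\}\le4^{-j}\},\qquad1\le2^j\le10d.$$
Each $Y_j$ consists of at most two intervals of length at most $4^{-j}$, on which $\rho\ge2^{-j}/(3d)$. It can thus be cut into at most $2(750d\,2^{-j}+1)\le1520d\,2^{-j}$ windows of length at most $2^{-j}/(750d)$. By (7), each contains at most $j+5$ points. The number of points above $\tau$ is therefore at most
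$$65d+1520d\sum_{j\ge0}(j+5)2^{-j}=18305d\le C_0d.$$

If $y_n>\tau$, the proof is complete. Otherwise, let $i\le C_0d$ be the first index with $y_i\le\tau$. Lemma 3(c) gives $8d^2y_{i+j}\le0.08(3/5)^j$, and hence
$$y_n\le m^{-(n-i)}\prod_{j\ge0}\big(1+0.08\,m(3/5)^j\big).$$
Each of the first $\lceil2\log m\rceil$ factors is at most $m$. Since $(3/5)^{2\log m}\le1/m$, the remaining factors have product at most $\exp(0.2)\le m$. Thus $y_n\le m^{2\log m+2-(n-i)}$, as required. ∎

### C. Lower Bounds

We now choose $h=\min\{H,\lceil\delta K\rceil\}$ and write $K_h=Rh/(2\eta+h\lambda\log m)$. If $h=H$, then $K_h=K$. Otherwise,
$$\frac1{K_h}=\frac{2\delta^2}h+\frac{\lambda\log m}R\le\frac{1+2\delta}K.$$
In both cases $K_h>(1-2\delta)K$. We can therefore fix $\sigma>2\eta+h\lambda\log m$ such that
$$hR/\sigma\ge(1-2\delta)K,\qquad h\le\delta K+1.\tag{8}$$

**Theorem 1.** *Every accurate scheme with $\beta>0$ satisfies*
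$$\log_m(1/\beta)+C_0d+2\log m+7\ \ge\ (1-7\delta)K.\tag{9}$$
*Whatever its degree, it also satisfies $1/\beta\ge(1-7\delta)K-5$.*

*Proof.* Let $J=\lfloor R/\sigma\rfloor-4$ and $n=Jh$. By (8), $n\ge(1-7\delta)K-5$. Both claims are immediate if $J\le0$.

Otherwise, Lemma 2 with $v=\sigma$ gives a staircase of length $n$ with $y_n\ge\varphi(R-3\sigma)>\beta$. Lemma 4 yields (9). Moreover, $y_{i+1}\le P(y_i\mathbf 1)<y_i-\beta$, so $n\beta<1$. ∎

Inequality (9) does not depend on adversarial accumulation of noise. Its proof needs only $\epsilon=0$ in Lemma 2, so it holds for exact backups as long as a single encoded value must survive an error $\beta$.

The trees in the proof can have size exponential in $h$. Taking $h=1$ instead gives (9) with right-hand side $R/(2\eta+\lambda\log m)$, using instances with at most $m+1$ states. When $\eta\ll\lambda\ll R$ and $d=o(R/\lambda)$, these small instances already force $\log(1/\beta)\ge(1-o(1))R/\lambda$ for fixed $m$. This is the precision that Encrypted RERL uses.

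We next turn to stochastic transitions. Consider a state whose actions all cost $\eta$ and lead, with equal probabilities, to terminal states of costs $v$ and $0$. Its value is $\eta+v/2$. We say that a scheme *handles a coin flip* if some polynomial $Q$ of degree at most $d$ satisfies
$$\big|\psi(Q(\varphi(v)))-(\eta+v/2)\big|\le\eta\qquad(0\le v\le R).\tag{10}$$
The same requirement arises from one deterministic stage with discount factor $1/2$.

**Theorem 2.** *Every accurate scheme that handles a coin flip satisfies $C_0d>K/20-1$, even when $\beta=0$.*

*Proof.* Let $J=\lfloor R/(10\sigma)\rfloor$ and $L=J\sigma$. By (8) and $\delta\le1/24$, we have $Jh\ge K/20-1$. Suppose for contradiction that $Jh\ge C_0d$. Then $\sigma\le L\le R/10$, and we may normalize as in (5).

The staircase of Lemma 2(b) from $v=\sigma$ has more than $C_0d$ points. By Lemma 4, its last point is at most $\tau$. Hence $\varphi(3L)\le\varphi(\sigma+L)\le\tau$. Applying Lemma 3(c) to the staircase from $v=3L$ now gives
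$$0<\varphi(4L)\le(3/5)^{Jh}\varphi(3L).\tag{11}$$

For $0<v\le R-2\sigma$, condition (10) gives
$$\varphi(v/2+2\eta)\le Q(\varphi(v))\le\varphi(v/2).$$
In particular, $0\le Q\le1$ on $[0,1]$, so $|Q'|\le2d^2$ there. The same bounds give $Q(\varphi(4L))\ge\varphi(3L)$ and $Q(0)\le\varphi(R/2-\sigma)\le\varphi(4L)$. Therefore
$$\varphi(3L)-\varphi(4L)\le Q(\varphi(4L))-Q(0)\le2d^2\varphi(4L).$$
Together with (11), this yields $(5/3)^{Jh}\le2d^2+1$, which is false for $Jh\ge3d$. ∎

For affine backups, a simpler argument needs neither continuity nor a single slot. It uses the dilution of one leaf's influence in a tree, an idea related to over-squashing in graph neural networks [12].

**Proposition 1.** *Let each state hold a vector in $\mathbb R^k$, with an arbitrary encoder and decoder and affine backups. Suppose that error-free plaintexts lie in $[0,1]^k$ on admissible instances, and that the scheme is accurate for errors $\|\epsilon_x\|\le\beta$. Then $\beta<km^{-t}/2$ for every integer $1\le t\le H$ with $t\lambda\log m<R-2\eta$.*

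*Proof.* Choose $c>0$ with $t(c+\lambda\log m)<R-2\eta$. Take the complete $m$-ary tree of height $t$ with stage costs $c$. Give the leaves in a set $T$ the terminal cost $0$, and give the others $R-tc$.

The error-free root plaintext has the form $z_0+\sum_{\ell\in T}z_\ell$. It lies in $[0,1]^k$ for every $T$, so $\sum_\ell|(z_\ell)_j|\le1$ for each coordinate $j$. Some leaf thus satisfies $\|z_\ell\|\le km^{-t}$.

The root values for $T=\emptyset$ and $T=\{\ell\}$ differ by more than $2\eta$. If $\|z_\ell\|\le2\beta$, the root errors $\pm z_\ell/2$ make their plaintexts equal, contradicting accuracy. ∎

### D. Matching Schemes

The two standard representations suffice to match the lower bounds. The first is that of [2], [3], with an adjusted temperature and a shift that centers the bias.

**Theorem 3.** *(a) There is an accurate scheme with $d=1$ whenever*
$$\log_m(1/\beta)\ge(1+2\delta)K+\log_m\frac{7+2H\lambda/\eta}{\delta}.$$

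*(b) There is an accurate scheme that handles a coin flip, with*
$$\beta=\frac{\eta}{2(H+1)(R+2\eta)},\qquad d=\mathcal O_m\big((1+K)\log(RH/\eta)\big).$$
*If $H\lambda\log m\le\eta$, then $1/\beta=\mathcal O(K)$ and one can take $d=\mathcal O_m(K)$.*

*Proof.* (a) Put $\kappa=(1-\delta)\eta/H$, $\nu=\delta\eta/(H+1)$, and $\mu=\lambda+2\kappa/\log m$. Define
$$\varphi(v)=\exp\Big(-\frac{v+\eta}\mu\Big),\qquad P_c(z)=\frac1m\sum_u\exp\Big(\frac{\kappa-c_u}\mu\Big)z_u.$$
In unclipped value coordinates, this backup is $M_\mu(c+v)-\kappa$. By (1), it differs from $M_\lambda(c+v)$ by at most $\kappa$.

Suppose that
$$\beta\le\exp\big(-(R+2\eta)/\mu\big)\big(1-\exp(-\nu/\mu)\big).\tag{12}$$
Then an error of size $\beta$ moves any represented value of at most $R+\eta$ by at most $\nu$. Since $M_\lambda$ is 1-Lipschitz, induction bounds the value error at height $t$ by $t\kappa+(t+1)\nu\le\eta$. Clipping cannot increase this error.

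The stated condition implies (12), because
$$\frac{R+2\eta}\mu\le\frac{1+2\delta^2}{1-\delta}K\log m\le(1+2\delta)K\log m$$
and
$$\frac1{1-\exp(-\nu/\mu)}\le1+\frac\mu\nu\le\frac{7+2H\lambda/\eta}\delta.$$

(b) Take $\varphi(v)=(R+\eta-v)/(R+2\eta)$. Expectations, including the coin flip, are affine in this coordinate. Approximate $v\mapsto M_\lambda(c+v)$ within $\eta/(2H)$ on $[-\eta,R+\eta]^m$ by a polynomial. The induction in (a) then proves accuracy and keeps all inputs in this cube.

By the multivariate Jackson theorem [11], a 1-Lipschitz function on a cube of side $\mathcal O(R)$ has a degree-$d$ approximation with error $\mathcal O_m(R/d)$. Degree $\mathcal O_m(RH/\eta)$ therefore suffices. If $H\lambda\log m\le\eta$, then $RH/\eta\le3K$, which settles this case.

Otherwise, $R/\lambda\le3K\log m$. On the strip $\|\operatorname{Im}v\|<\lambda$, the exponentials defining $M_\lambda$ have arguments in $(-1,1)$. The backup is thus holomorphic there, with Lipschitz constant at most $1/\cos1$. By Cauchy's estimate on a product of Bernstein ellipses, its nonconstant tensor Chebyshev coefficients of total degree $j$ are $\mathcal O_m(R\theta^{-j})$, where $\theta=1+\Omega(\min\{1,\lambda/R\})$. Truncating at degree $\mathcal O_m((1+R/\lambda)\log(RH/\eta))$ gives the required error. ∎

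Theorems 1 and 3 reveal an abrupt threshold in multiplicative depth. Fix $m$, assume $H\lambda\log m\le\eta$, and let $R/\eta\to\infty$. A backup of depth $D$ has degree at most $2^D$. If $\log_2K-D\to\infty$, the optimal precision $\log_2(1/\beta)$ is $(1+o(1))K\log_2m$ bits, and a linear backup attains it. At depth $\log_2K+\mathcal O_m(1)$, the optimum falls to $\log_2K+\mathcal O(1)$ bits.

## IV. Numerical Example

Table I evaluates the leading terms of our formulas for $m=9$, $H=50$, $R=1200$, and $\eta=1$. The number of actions and the choice $\lambda=10$ follow the experiment in [2]. The entries are calculations and do not come from an encrypted implementation.

**Table I.** Precision in the two regimes, and the leading term of the depth threshold.

| $\lambda$ | $K$ | Bits at low degree, $K\log_2m$ | Bits in Theorem 3(b) | $\log_2K$ |
|---|---|---|---|---|
| 10 | 54.5 | 173 | 17 | 5.8 |
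| 1 | 536 | 1,700 | 17 | 9.1 |
| 0 | 30,000 | 95,098 | 17 | 14.9 |

The constant $C_0$ has not been optimized, so Theorem 1 does not certify the low-degree entries at these sizes. Proposition 1 has no such loss. With $t=50$, it shows that every scalar affine scheme with plaintexts in $[0,1]$ needs more than 159 bits in the first row. For comparison, the small experiments in [2] use scaling factors up to $2^{42}$.

## V. Conclusion

Under any continuous, strictly monotone change of variables, encrypted value iteration needs degree $\Omega(K)$ or $\Omega(K)$ bits of precision, for a fixed number of actions. The exponential transformation of Encrypted RERL is optimal to leading order at every degree $o(K)$. Its advantage in degree cannot be extended to stochastic transitions by any other transformation of this kind.

The trade-off remains open for nonlinear backups with several slots per state or with discrete codebooks. Digit-wise representations belong to that class, and Theorems 1 and 2 do not constrain them. It is also open whether instances of polynomial size suffice to force the full factor $H$ when $\lambda=0$.
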